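# Entropy bias in neural networks follows from changing one sign at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialised neural network already prefers some functions to others. The main theorem of Mingard et al. (2019) makes this exact for a perceptron with $n$ sign-symmetric weights and no threshold bias term: the number $T$ of points of $\{0,1\}^n$ classified as $1$ satisfies $P(T=t)=2^{-n}$ for $0\le t<2^n$. We prove this in one paragraph, under a non-degeneracy condition that we show to be necessary. The idea is to order the vertices of the cube by pre-activation: negating the $i$-th weight then flips the $i$-th bit of whichever vertex holds a given place. Changing the signs of one hidden neuron also gives a short proof that ReLU layers without threshold bias terms lower the expected entropy. That proof works at every finite width.

## 1 Introduction

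One way to study the inductive bias of a neural network is to ask which functions it computes when its parameters are drawn at random. Mingard et al. (2019) measured the class imbalance of these functions. Their Theorem 4.1 states that, for a perceptron on the Boolean hypercube, the number $T$ of positively classified inputs is uniformly distributed. For a uniformly random Boolean function, $T$ would instead concentrate near $2^{n-1}$. Their proof fixes the absolute values of the weights, builds a bijection from sign patterns to values of $T$ through a calculus of subset sums, and integrates over the orthants.

The uniform law has an older history in statistics. For i.i.d. continuous symmetric weights it appears in Woodroofe (1966), who credits Kraft and van Eeden. Hartigan (1969) and Burdick (1972) treat more general families of subsets. The shortest derivations we know come from the exactness of randomisation tests (Hoeffding, 1952; Hemerik & Goeman, 2018) and from the uniform sojourn law for invariant random fields (Borovkov & McKinlay, 2012). Both follow a fixed point and find its rank by averaging over a group. Here we fix the rank and ask which vertex holds it, which makes the averaging unnecessary. This viewpoint is familiar from the order statistics of exchangeable samples.

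A second result of Mingard et al., their Theorem 5.5, states that adding an infinitely wide ReLU layer lowers the expected entropy. Its proof uses a series expansion of the entropy and a comparison of Gaussian orthant probabilities of the kind due to Slepian (1962). Francazi et al. (2024) also find that depth amplifies class imbalance, again at infinite width. We instead compare a ReLU neuron with a linear neuron that is deleted with probability $1/2$. On a single input, the equivalence of random ReLU networks and linear networks with dropout is known, and is proved by symmetrising signs (Hanin & Nica, 2020; Bahri et al., 2023, Proposition 5.2). We show that on several inputs it becomes an inequality.

## 2 Summary of key results

1. In Section 4.1 we prove the main theorem of Mingard et al., using no lemma and no cited result. Appendix A shows that the proof covers every sign-symmetric distribution for which the conclusion is true.
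2. In Section 4.2 we compare this proof with the shortest earlier arguments known to us.
3. In Section 5.1 we prove that, without threshold bias terms, an extra ReLU layer of width $N$ multiplies the expected entropy by at most $1-2^{-N}$.
4. In Section 5.2 we recover the zero-bias case of their Theorem 5.5, including strictness. We do not reprove its clauses on non-zero bias terms, one of which fails as stated (Appendix C).

The proof of the main theorem needs only Definitions 3.1 and 3.2.

## 3 Definitions and notation

**Definition 3.1 (Height).** For weights $w\in\mathbb R^n$, the *height* of a vertex $x\in\{0,1\}^n$ is $\langle w,x\rangle$. The perceptron outputs $1$ on the vertices of positive height, and $T$ is their number.

**Definition 3.2 (Weight distributions).** A random vector $w$ is *sign-symmetric* if negating any one coordinate preserves its distribution. It is *tie-free* if the $2^n$ heights are almost surely distinct.

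The coordinates need not be independent or identically distributed. Any distribution with a density is tie-free, since ties occur only on finitely many hyperplanes.

**Definition 3.3 (ReLU networks).** Write $y_+=\max(y,0)$, applied element-wise. For layer widths $n_0=n,n_1,n_2,\dots$, the network with $L\ge0$ hidden layers has real output $h_L$ given by

$$\phi_0(x)=x,\qquad \phi_l(x)=\big(W_l\,\phi_{l-1}(x)\big)_+\in\mathbb R^{n_l},\qquad h_L(x)=\langle u,\phi_L(x)\rangle .$$

All weights are independent centred Gaussians, and those leaving layer $l$ have variance $2/n_l$.

Rescaling a layer by a positive constant changes no label, so this choice of variance loses no generality.

**Definition 3.4 (Counts and entropy).** Fix a set $S\subset\mathbb R^n$ of $m\ge 1$ inputs. For $g:S\to\mathbb R$ let $\mathcal T(g)=|\{x\in S:g(x)>0\}|$, and put $T_L=\mathcal T(h_L)$. The entropy is $H(t)=-p\log_2p-(1-p)\log_2(1-p)$, where $p=t/m$ and $0\log_2 0=0$.

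## 4 Entropy bias in the perceptron

### 4.1 Uniformity of $P(t)$ with no threshold bias term

**Theorem 4.1.** *If $w$ is sign-symmetric and tie-free, then $P(T=t)=2^{-n}$ for each $t\in\{0,\dots,2^n-1\}$, and hence $P(T=t)=0$ for all other $t$.*

*Proof.* Let $V$ be the vertex with exactly $t$ vertices higher than it. Replacing $w_i$ by $-w_i$ and $x_i$ by $1-x_i$ shifts every height by the same amount, because

$$(-w_i)(1-x_i)=w_ix_i-w_i .$$

So negating $w_i$ simply flips the $i$-th bit of $V$. By sign-symmetry, adjacent vertices are therefore equally likely to be $V$. The cube is connected, so each vertex is $V$ with probability $2^{-n}$. Finally, the origin has height $0$, so $T=t$ exactly when $V$ is the origin. $\square$

Mingard et al. do not mention ties in their statement, but their proof excludes them by integrating against a density. Some such condition is needed, as $w=0$ shows. Ours is the weakest possible.

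**Proposition 4.2.** *If $w$ is sign-symmetric and $T$ is uniform on $\{0,\dots,2^n-1\}$, then $w$ is tie-free.* The proof is in Appendix A.

### 4.2 Comparison with earlier proofs

The following table lists the vertices from highest to lowest for $n=2$.

| $w$ | $t=0$ | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|---|
| $(1,2)$ | 11 | 01 | 10 | **00** |
| $(-1,2)$ | 01 | 11 | **00** | 10 |
| $(1,-2)$ | 10 | **00** | 11 | 01 |
| $(-1,-2)$ | **00** | 10 | 01 | 11 |

Mingard et al. compute where the origin lies in each row. This takes work, because the distance it moves under a sign change depends on all the weights. Our proof reads down a column, where a sign change always has the same effect.

The randomisation argument is shorter than theirs, and has three steps.

1. Let $s(w)=\sum_i w_i$, and let $R_x$ negate the coordinates where $x_i=1$. Then $s(R_xw)=s(w)-2\langle w,x\rangle$, so $T$ counts the sign changes that lower $s$.
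2. Since the $R_x$ form a group, the sorted list of the values $s(R_xw)$ is the same throughout the orbit of $w$.
3. Condition on the orbit, or apply an independent uniform group element and condition on $w$, and then count (Hemerik & Goeman, 2018, Section 2.1).

Alternatively, one can apply Theorem 3 of Borovkov & McKinlay (2012) to the centred field $x\mapsto\sum_i w_i(x_i-\tfrac12)$. Their argument uses analogues of steps 2 and 3.

All these proofs, including ours, rest on the reflection symmetry of the cube. Our gain over the statistical arguments is in the number of steps, and we claim no new principle. We need no auxiliary statistic, no orbit, and no conditioning or extra randomisation. An identity in one coordinate takes their place.

## 5 Entropy bias in multi-layer networks

We now change the signs attached to a single hidden neuron.

### 5.1 The effect of one more ReLU layer

The only inequality needed is the standard fact that a concave function of cardinality is submodular.

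**Lemma 5.1.** *Let $\Phi:[0,m]\to\mathbb R$ be concave and put $F=\Phi\circ\mathcal T$. For all $z,g:S\to\mathbb R$,*

$$F\big(z+\max(g,0)\big)+F\big(z+\min(g,0)\big)\le F(z+g)+F(z).$$

*Proof.* Let $A=\{z+g>0\}$ and $B=\{z>0\}$. The two functions on the left are positive exactly on $A\cup B$ and $A\cap B$. The numbers $|A|$ and $|B|$ lie between $|A\cap B|$ and $|A\cup B|$, and the two pairs have the same sum. Concavity gives the claim. $\square$

**Theorem 5.2.** *Let $L\ge0$ and $N=n_{L+1}$. For every concave $\Phi:[0,m]\to\mathbb R$ with $\Phi(0)=0$, and in particular for $\Phi=H$,*

$$\mathbb E\,\Phi(T_{L+1})\le(1-2^{-N})\,\mathbb E\,\Phi(T_L).$$

*Proof.* Let $u_1,\dots,u_N$ be the rows of $W_{L+1}$, let $a_1,\dots,a_N$ be the output weights, and put $y_j(x)=\langle u_j,\phi_L(x)\rangle$. Then

$$h_{L+1}=\sum_{j=1}^N a_j\,(y_j)_+ .$$

We replace $a_j(y_j)_+$ by $(a_j)_+\,y_j$ one term at a time, in the manner of Lindeberg's replacement method.

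At step $j$, let $z$ be the current sum of the other terms and let $g=a_jy_j$. Negating both $a_j$ and $u_j$ preserves the joint distribution of the weights and leaves $z$ and $g$ unchanged. Over these two choices of sign, the old term takes the values $\max(g,0)$ and $\min(g,0)$, while the new term takes the values $g$ and $0$. By Lemma 5.1, the replacement cannot decrease the expectation of $F$. After $N$ steps,

$$\mathbb E\,F(h_{L+1})\le\mathbb E\,F\Big(\Big\langle\sum_j(a_j)_+u_j,\ \phi_L\Big\rangle\Big).$$

Now condition on $a_1,\dots,a_N$. With probability $2^{-N}$ none is positive, and the contribution is $\Phi(0)=0$. Otherwise $\sum_j(a_j)_+u_j$ is independent of $\phi_L$ and is distributed as a positive multiple of the vector $u$ in Definition 3.3. The conditional expectation is then $\mathbb E\,\Phi(T_L)$. $\square$

### 5.2 The infinite-width limit

**Corollary 5.3.** *In the infinite-width limit, $\mathbb E\,H(T_{L+1})\le\mathbb E\,H(T_L)$ for every $L\ge 0$. The inequality is strict if $S$ contains non-zero points $x,y$ with $\langle x,y\rangle<\|x\|\,\|y\|$.* The proof is in Appendix B.

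This is the zero-bias case of Theorem 5.5 of Mingard et al. That theorem also asserts monotonicity at every depth when the threshold bias terms have $\sigma_b>1$, and at sufficiently large depth for smaller $\sigma_b$. Appendix C gives a counterexample to the first assertion. We do not treat the second.

## 6 Discussion and future work

The proof of Theorem 4.1 explains the value $2^{-n}$. The vertex in any given place consists of $n$ independent fair bits, and $T=t$ says that they are all zero. For the highest vertex this is evident, since its bits record the signs of the weights. The same sign change handles every other place.

Theorem 5.2 shows that the effect of depth requires neither infinite width nor any feature of the entropy beyond concavity and $H(0)=0$. Threshold bias terms can reverse the effect. It would be useful to know for which input sets monotonicity survives their addition at finite width.

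## A Necessity of the tie-free condition

*Proof of Proposition 4.2.* Since $w$ and $-w$ have the same distribution,

$$\mathbb E\,T=\sum_{x\ne0}P(\langle w,x\rangle>0)=\frac{2^n-1}{2}-\frac12\sum_{x\neq0}P(\langle w,x\rangle=0).$$

The uniform distribution has mean $(2^n-1)/2$, so every term of the last sum vanishes. For distinct vertices $x,y$, let $d$ be the non-zero vertex with $d_i=|x_i-y_i|$. By sign-symmetry, $\langle w,x-y\rangle$ has the same distribution as $\langle w,d\rangle$, and so is almost surely non-zero. $\square$

## B Passing to infinite width

We use the standard description of the limit, on which Mingard et al. also rely (Lee et al., 2018; Matthews et al., 2018). As the hidden widths tend to infinity, $(h_L(x))_{x\in S}$ converges in distribution to a centred Gaussian vector $G_L$, whose covariance $K_L$ satisfies

$$K_0(x,y)=\frac{2\langle x,y\rangle}{n},\qquad K_{L+1}(x,y)=2\,\mathbb E\big[G_L(x)_+\,G_L(y)_+\big].$$

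In particular, the variance $K_L(x,x)=2\|x\|^2/n$ does not depend on $L$.

*Proof of Corollary 5.3.* If $x\neq0$ then $G_L(x)\ne0$ almost surely, and the origin has output $0$ at every width. Hence $T_L$ converges in distribution to $\mathcal T(G_L)$, which we denote by $T_L$ from now on. Theorem 5.2 gives $\mathbb E\,\Phi(T_{L+1})\le\mathbb E\,\Phi(T_L)$ in the limit. Taking $\Phi=H$ proves the first claim.

For strictness, let $Q(t)=t(m-t)/m^2=p(1-p)$. As functions of $p$, we have $H''\le-4/\ln2<-2=Q''$. So we may take $\Phi=H-Q$, which gives

$$\mathbb E\,H(T_L)-\mathbb E\,H(T_{L+1})\ \ge\ \mathbb E\,Q(T_L)-\mathbb E\,Q(T_{L+1}).$$

The number $m^2Q(T_L)$ counts the unordered pairs of inputs that receive different labels. A pair containing the origin does so with probability $1/2$ at every depth. For any other pair $x,y$, put $X=G_L(x)$ and $Y=G_L(y)$, and let $\rho_L$ be their correlation. By rotational invariance of the standard planar Gaussian, the labels differ with probability

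$$P(XY<0)=\frac{\arccos\rho_L}{\pi}.$$

It therefore suffices to show that $\rho_{L+1}\ge\rho_L$, with strict inequality when $\rho_0<1$.

Since $(X,Y)$ and $(-X,-Y)$ have the same distribution,

$$K_{L+1}(x,y)=\mathbb E\,(XY)_+\ \ge\ \mathbb E\,XY=K_L(x,y),$$

and the inequality is strict if $\rho_L<1$. The variances are constant, so the same holds for the correlations.

Finally, $\rho_0<1$ implies $\rho_L<1$ for all $L$. Indeed, if $\rho_{L+1}=1$, then equality in the Cauchy–Schwarz inequality makes $X_+$ a positive multiple of $Y_+$ almost surely. This forces $P(XY<0)=0$, and so $\rho_L=1$. $\square$

## C Threshold bias terms can reverse the inequality

Take $n=1$ and $S=\{3,7\}$. Keep the weights of Definition 3.3, and give every neuron an independent centred Gaussian bias of variance $2$, so that $\sigma_b>1$. Write $k_L=K_L/2$ and $\theta_L=\arccos\rho_L$. For positive correlations, the infinite-width recursion used by Mingard et al. (Cho & Saul, 2009; Lee et al., 2018) reads

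$$k_0(x,y)=1+xy,\qquad k_{L+1}(x,y)=1+k_L(x,y)\Big(1+\frac{\tan\theta_L-\theta_L}{\pi}\Big),$$

where $\theta_L=0$ when $x=y$. With two inputs, the entropy is $1$ if the labels differ and $0$ otherwise, so $\mathbb E\,H(T_L)=\theta_L/\pi$. To three decimal places, the recursion gives:

| $L$ | $k_L(3,3)$ | $k_L(7,7)$ | $k_L(3,7)$ | $\rho_L$ | $\mathbb E\,H(T_L)$ |
|---|---|---|---|---|---|
| 0 | 10 | 50 | 22 | 0.984 | 0.057 |
| 1 | 11 | 51 | 23.014 | 0.972 | 0.076 |
| 2 | 12 | 52 | 24.048 | 0.963 | 0.087 |

The expected entropy rises with each of the first two hidden layers. Thus $\sigma_b>1$ does not guarantee monotonicity for arbitrary inputs.
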